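# Memory-Constrained Remapping without Parking Meets a Cut Bound within a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Processors that are short of memory must redistribute their data in phases. Pınar and Hendrickson showed that the number of phases is governed by the ratio of the data volume to the total free memory $M$, provided that data may be *parked* on intermediate processors. We ask what governs it when every unit of data must go directly to its destination. We first show that this problem is NP-hard to approximate within any factor below 3/2. Next, we identify a lower bound $\Phi$, computable by minimum cuts, and bound its error for continuous schedules and for large volumes. Our main result is that every request which can be completed without parking can be completed without parking in $(1+\ln M)^2\Phi$ phases. The proof combines confluent flows with a simple rule for deciding which data must wait. It also rounds any continuous schedule on $P$ processors with a loss of $O(\log^2P)$, which yields an approximation algorithm with the same ratio. Finally, if every processor starts with at least two free units, we reduce the gap between $\Phi$ and the optimum to $O(\log M)$ and show that this order is tight.

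## 1. INTRODUCTION

A parallel computation that rebalances its load must move data, and a processor can accept data only if it has room for it. When memory is scarce the data is sent in phases, so that space vacated in one phase can be filled in the next. Pınar and Hendrickson [5] introduced the problem of minimizing the number of phases. If $T$ units must move and the machine has $M$ units of free memory, then $\lceil T/M\rceil$ phases are necessary. They gave an algorithm that uses at most $\lceil 3T/2M\rceil+1$.

Their algorithm depends on *parking*, in which data is stored for a while on a processor that is neither its origin nor its destination. Parking has costs. The parked data crosses the network twice, and a third processor must store and keep track of objects it does not own. Yet without parking, the ratio $T/M$ says very little. In an example from [5], two processors with one free unit each must exchange 100 units, while a third has 100 free units. Three phases suffice with parking, and 100 are needed without it. What takes the place of $T/M$ when parking is forbidden?

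To be precise, suppose there are $P$ processors. Processor $i$ starts with $A_i$ units of free memory and must send $T_{ij}$ units to each processor $j\ne i$. These numbers are nonnegative integers, with sums $M$ and $T>0$ respectively. Let $S_i$ and $R_i$ be the total volumes that $i$ sends and receives. The request is assumed to be *feasible*, meaning that the final free memory $B_i=A_i+S_i-R_i$ is nonnegative for every $i$.

A *schedule* with $L$ phases consists of nonnegative integers $t^l_{ij}$ with $\sum_{l=1}^L t^l_{ij}=T_{ij}$, so every unit moves exactly once. Let $S_i^l$ and $R_i^l$ be the volumes sent and received by $i$ in phase $l$. The memory constraint is
$$R^l_i\le A^l_i,\qquad\text{where } A_i^1=A_i \text{ and } A_i^{l+1}=A_i^l+S_i^l-R_i^l .$$
We write $\mathrm{OPT}$ for the least number of phases in a schedule. A *continuous schedule* allows real values of $t^l_{ij}$, and $\mathrm{OPT}_c$ is the corresponding minimum.

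For a set $X$ of processors, let $\mathrm{out}(X)$ and $\mathrm{in}(X)$ be the volumes that must leave and enter $X$. Write $A(X)=\sum_{i\in X}A_i$, and similarly for other quantities. Define
$$V(X)=R(X)+\mathrm{out}(X)=S(X)+\mathrm{in}(X),$$
$$C(X)=A(X)+\mathrm{out}(X)=B(X)+\mathrm{in}(X).$$
Thus $V(X)$ is the volume of all transfers with an endpoint in $X$, and $C(X)$ is the free memory that $X$ has or can obtain. The *cut bound* is
$$\Phi=\max_{X:\,V(X)>0}\left\lceil \frac{V(X)}{C(X)}\right\rceil .$$
Taking $X$ to be the whole machine gives $\lceil T/M\rceil$. The cut bound is infinite exactly when some connected component of the request contains a transfer but has no free memory. No schedule exists in that case, so from now on we assume that $\Phi$ is finite. Our main result is
$$\Phi\ \le\ \mathrm{OPT}\ \le\ (1+\ln M)^2\,\Phi .$$
So the factor that parking saves is $\Phi/\lceil T/M\rceil$, to within a factor of order $(1+\ln M)^2$.

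In §2 we show that no efficient algorithm achieves a ratio below 3/2 unless P = NP. In §3 we prove the lower bound and relate it to confluent flows. We treat continuous schedules and large volumes in §4. The upper bound is proved in §5, where we also obtain an $O(\log^2P)$ approximation algorithm and a tight bound for machines with a little free memory on every processor.

The closest earlier work is [5] and its journal version [6]. The guarantees there rely on parking, as does the question posed there about rounding continuous solutions. We address the counterpart of that question without parking. For this setting we know of no published ratio better than the trivial $O(M)$. Hall et al. [2] study data migration under space constraints, with and without forwarding, but they allow each device only one transfer per stage, which leads to edge coloring. Acyclic requests correspond to decomposing an integral flow so that its longest path is short. Pieńkosz and Kołtyś [4] proved that problem strongly NP-hard and gave two approximation algorithms. We are not aware of a published polylogarithmic ratio for it, and Corollary 5.6 supplies one. Our proof borrows the confluent flow theorem of Chen et al. [1] and the last-exit trees that van Aardenne-Ehrenfest and de Bruijn [8] used to construct Euler tours. The new step is to show that a forest of small last-exit trees keeps many transfers running at once.

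## 2. COMPLEXITY

This section shows that the problem is hard to approximate. As in the NP-completeness proof of [5], we regard each unit of free memory as a *token*. When a unit of data goes from $i$ to $j$, a token goes from $j$ to $i$. The *token graph* $G$ therefore has the processors as vertices and $T_{ij}$ parallel arcs from $j$ to $i$. A *trail* is a directed walk, possibly empty, that repeats no arc.

**LEMMA 2.1.** *There is a schedule with at most $L$ phases if and only if the arcs of $G$ can be partitioned into $M$ trails of length at most $L$, with $A_i$ of them starting at each processor $i$. In any such partition, $B_i$ trails end at $i$.*

PROOF. Given a schedule, assign each unit received in a phase to a different token that is on the receiver when the phase begins, and move that token to the sender. By induction, processor $i$ holds $A_i^l$ tokens at the start of phase $l$, so the memory constraint makes this possible. The tokens trace out the required trails. Conversely, advancing every token one arc along its trail in each phase gives a schedule. The last claim follows by counting the arcs at $i$. □

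Reversing the trails shows that $\mathrm{OPT}$ is unchanged if we reverse every transfer and interchange the initial and final free memory.

Our reduction uses the following problem, which Vygen [9] proved NP-complete. We are given an acyclic digraph $D$ with $m$ arcs, together with vertices $s_h,t_h$ and multiplicities $d_h$ for $h=0,1,2$. Adding $d_h$ arcs from $t_h$ to $s_h$, for each $h$, makes every in-degree equal to the corresponding out-degree. We must decide whether $D$ contains arc-disjoint paths, $d_h$ of them from $s_h$ to $t_h$ for each $h$.

The idea, familiar from min-max path problems [3], is to use lengths to penalize a path that reaches the wrong terminal. For a large integer $K$, we build a token graph as follows.

- Begin with $D$.
- Join a new vertex $x_h$ to $s_h$ by a new chain of $hK+1$ links, each consisting of $d_h$ parallel arcs.
- Join $t_h$ to a new vertex $y_h$ by a similar chain of $(2-h)K+1$ links.
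- Place $d_h$ tokens on $x_h$, and none elsewhere.

**THEOREM 2.2.** *Fix $\varepsilon>0$ and $c\ge0$. Unless P = NP, no polynomial-time algorithm always finds a schedule with at most $(3/2-\varepsilon)\mathrm{OPT}+c$ phases, even for acyclic requests with volumes written in unary.*

PROOF. In the construction, $d_h$ tokens finish on $y_h$ and none finish elsewhere. If the disjoint paths exist, they use every arc of $D$, because the unused arcs form an acyclic graph with equal in-degrees and out-degrees. Extending the paths along the chains gives $\mathrm{OPT}\le 2K+m+2$.

If the paths do not exist, then in every schedule some token goes from $x_h$ to $y_{h'}$ with $h'\ne h$. Summed over all tokens, the starting and finishing indices are equal, so some token has $h'<h$. Its trail has length at least $hK+(2-h')K\ge3K$. For $K>(2m+c+3)/\varepsilon$, the supposed algorithm would distinguish the two cases. □

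## 3. CONFLUENT FLOW FORMULATION

We now give two interpretations of the cut bound. It limits the speed of every schedule, and it measures the congestion of a flow through the units of data. The second interpretation provides the structure that our algorithm needs.

**LEMMA 3.1.** $\Phi\le\mathrm{OPT}_c\le\mathrm{OPT}$.

PROOF. Fix a continuous schedule and a set $X$, and let $o_l$ be the volume leaving $X$ in phase $l$. The free memory of $X$ at the start of phase $l$ is at most $A(X)+o_1+\dots+o_{l-1}$. This bounds the volume received by processors of $X$ in that phase. Adding $o_l$, the transfers in phase $l$ with an endpoint in $X$ have total volume at most $C(X)$. Hence at least $V(X)/C(X)$ phases are needed. The second inequality is immediate. □

Call the $B_i$ units of final free memory on processor $i$ its *slots*. The *waiting graph* $W$ has a node for each of the $T$ units of data and each of the $M$ slots. A unit with origin $i$ has an arc to every unit with destination $i$, and to every slot of $i$. An arc thus points to a possible use of the space that the unit vacates. Slots have no outgoing arcs.

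A *waiting forest* chooses one out-neighbor of each unit as its *parent*, without creating a cycle. It consists of $M$ trees rooted at the slots. Its *width* is the largest number of units in one tree.

We will find a narrow forest by rounding a flow. Consider a digraph in which nodes have nonnegative demands that must be routed to a set of sinks. The *congestion* of a node is its own demand plus its inflow. A flow is *confluent* if each node sends all of its outflow along one arc. We use the following published result.

**THEOREM 3.2** (Chen et al. [1]). *Suppose a digraph with $k$ sinks has a flow that routes all demands with congestion at most $\gamma$ at every node. Then a confluent flow that routes all demands with congestion at most $(1+\ln k)\gamma$ can be found in polynomial time.*

**LEMMA 3.3.** *Give every unit in $W$ demand one, and let the slots be sinks with no demand. The demands can be routed with congestion at most $\Phi$.*

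PROOF. Form a network on the processors. Processor $i$ supplies $S_i$ and can absorb up to $\Phi B_i$, and the arc from $j$ to $i$ has capacity $(\Phi-1)T_{ij}$. By the max-flow min-cut theorem [7], all supplies can be absorbed if and only if
$$S(X)\le(\Phi-1)\,\mathrm{in}(X)+\Phi B(X)\qquad\text{for every }X.$$
This is the inequality $V(X)\le\Phi C(X)$, which holds by the definition of $\Phi$.

Divide the flow from $j$ to $i$ equally among the $T_{ij}$ units going from $i$ to $j$, and let $z(u)\le\Phi-1$ be the share of unit $u$. Divide the amount absorbed at $i$ equally among its slots, so that each has a share of at most $\Phi$.

Conservation at $i$ says that the sum of $1+z(u)$ over units with origin $i$ equals the sum of the shares of the units with destination $i$ and the slots of $i$. The graph $W$ contains every arc from the first group to the second. So there is a flow in $W$ in which every node receives its share and every unit $u$ sends out $1+z(u)$. Its congestion is at most $\Phi$. □

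The network in this proof also lets us compute $\Phi$ in polynomial time, by binary search over the integers from 1 to $T$.

**THEOREM 3.4.** *There is a waiting forest of width at most $(1+\ln M)\Phi$. It can be found in time polynomial in $P$, $T$ and $M$.*

PROOF. Apply Theorem 3.2 to the flow of Lemma 3.3. Every unit has positive demand, so it uses exactly one outgoing arc, and we take the head of that arc as its parent. There is no cycle, since demand on a cycle could not reach a sink. The congestion of a slot is the number of units in its tree. □

## 4. CONTINUOUS RELAXATION

Here we show that $\Phi$ determines the continuous optimum up to an additive term depending only on $P$, and that it is nearly as accurate for integral schedules with large volumes. We then confine the rounding problem to a request with few tokens.

The continuous algorithm of [5] spreads the free memory by parking and then divides the messages into equal pieces. The next lemma spreads the free memory using only requested transfers.

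**LEMMA 4.1.** *Let $a_i\ge0$ satisfy $a(X)\le C(X)$ for every $X$. There is an acyclic request $F$, with $0\le F_{ij}\le T_{ij}$, whose completion leaves at least $a_i$ free memory on every processor $i$. If the $a_i$ are integers, then $F$ can be taken integral.*

PROOF. In the token graph, give every arc capacity one, and give vertex $i$ an available supply $A_i$ and a demand $a_i$. The capacity entering $X$ is $\mathrm{out}(X)$. So the hypothesis is the cut condition for meeting all demands, and there is a flow that meets them. It can be taken integral if the demands are integers. Cancel its cycles, and let $F_{ij}$ be the remaining flow from $j$ to $i$. □

**LEMMA 4.2.** *A feasible acyclic request, integral or real, can be completed in $P-1$ phases, with every message sent whole.*

PROOF. Number the processors so that data always goes to a lower number. In phase $l$, let processor $l$ receive all its data. It has already sent everything, so its free memory is $A_l+S_l\ge R_l$. Processor $P$ has nothing to receive. □

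**THEOREM 4.3.**

*(i) $\mathrm{OPT}_c\le\Phi+2(P-1)$.*

*(ii) If $k>1$ and every processor has $R_i=0$ or $R_i\ge k\Phi$, then*
$$\mathrm{OPT}\le\left\lceil\frac{k}{k-1}\,\Phi\right\rceil+2(P-1).$$

PROOF. For (i), put $L=\Phi$ and $a_i=R_i/L$. For (ii), put $L=\lceil k\Phi/(k-1)\rceil$ and $a_i=\lceil R_i/L\rceil$. In the second case, whenever $R_i>0$,
$$a_i\le\Big(1-\frac1k\Big)\frac{R_i}{\Phi}+1\le\frac{R_i}{\Phi}.$$
In both cases, therefore, $a(X)\le R(X)/\Phi\le C(X)$.

Perform the request $F$ of Lemma 4.1 in $P-1$ phases. By removing cycles, write the remaining request as a circulation $Z$ plus an acyclic request $F'$. In $Z$, processor $i$ sends as much as it receives, and this amount is at most $R_i\le La_i$.

We perform $Z$ in $L$ phases, in each of which processor $i$ sends and receives equal amounts, at most $a_i$. For (i), divide $Z$ into $L$ equal pieces. For (ii), add dummy transfers from $i$ to itself until it sends and receives exactly $La_i$ units. Split $i$ into $a_i$ copies, each sending and receiving $L$ units. The bipartite multigraph of senders and receivers is then $L$-regular, so König's theorem [7] partitions it into $L$ perfect matchings. With the dummies removed, these are the phases.

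These phases leave the free memory unchanged, so they obey the memory constraint. Finally, $F'$ is feasible because its completion leaves $B_i$ free units on each processor $i$. Lemma 4.2 performs it in $P-1$ phases. □

The hypothesis in (ii) fails when some processors have little to receive. It cannot hold for all processors when there are fewer tokens than processors. The next lemma shows that requests with few tokens contain the whole difficulty of rounding.

**LEMMA 4.4.** *Given a continuous schedule with $L$ phases, we can in polynomial time divide the request and the initial free memory into two integral instances such that*

*(i) the first comes with an integral schedule of $L$ phases, and*

*(ii) the second has a continuous schedule of $L$ phases and at most $\min(M,P^2)$ tokens.*

PROOF. Form a layered network with vertices $(i,l)$ for $1\le l\le L+1$. Put flow $t^l_{ij}$ on an arc from $(j,l)$ to $(i,l+1)$, and flow $A_j^l-R_j^l$ on an arc from $(j,l)$ to $(j,l+1)$. This flow is conserved in the intermediate layers. Decompose it into at most $P^2L$ paths $p$ from the first layer to the last, with weights $\lambda_p$.

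Associate with $p$ an integer vector $v_p$ having $P^2$ coordinates. The first $P$ indicate where $p$ starts, and the others count its uses of each of the $P(P-1)$ possible transfers. For any weights $\mu_p\ge0$, moving $\mu_p$ free memory along each path $p$ gives a continuous $L$-phase schedule for the instance described by $\sum_p\mu_pv_p$. This schedule is integral if the weights are.

The vector $\sum_p\lambda_pv_p$ describes the original instance. Passing to a basic nonnegative solution of these $P^2$ equations, we may assume that at most $P^2$ weights are nonzero. Take the weights $\lfloor\lambda_p\rfloor$ for the first instance and $\lambda_p-\lfloor\lambda_p\rfloor$ for the second. The second instance is integral because it is a difference of integral instances. Its number of tokens is the sum of its weights, which is at most $\min(M,P^2)$. □

## 5. EFFICIENT APPROXIMATION ALGORITHMS

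We now turn a waiting forest into a schedule. The aim is to keep a token busy as long as there is work that only it might be able to reach.

### 5.1 Waiting

Without parking, it is unsafe for a processor to accept whatever data fits. Suppose processor 2 exchanges one unit with each of processors 1 and 3, and the only token is on processor 1. The first transfer brings the token to processor 2. If that processor next accepts the unit from processor 1, the token leaves for good, and the other exchange can never take place. The unit from processor 1 must wait.

For a single token, the classical remedy is to choose a tree of last exits [8]. The waiting forest plays this role for many tokens. Call a unit *ready* if it has not moved and all its children have moved in earlier phases.

**ALGORITHM 5.1.** *Given a waiting forest, repeat the following until all data has moved.*

- *Determine which units are ready.*
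- *Let every processor receive as many ready units as its free memory allows, choosing among them arbitrarily.*

A tree is *unfinished* if it contains a unit that has not moved. Although the algorithm may leave tokens idle, each idle token can be charged to a finished tree.

**LEMMA 5.2.** *In every phase of Algorithm 5.1, the number of units moved is at least the number of trees that are unfinished at the start of that phase.*

PROOF. Fix a processor $i$ at the start of the phase. Let $a$ be its free memory, and let $r$ and $s$ be the numbers of units it has yet to receive and send. Then $a=B_i+r-s$. Let $q$ of the $r$ incoming units be ready, and let $b$ of the $B_i$ slots be roots of unfinished trees.

Each of the $r-q$ incoming units that is not ready has an unmoved child. So does each of the $b$ slots, since a unit cannot move before its descendants. All these children have origin $i$, and they are distinct because a unit has only one parent. Hence $s\ge r-q+b$, which gives
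$$q\ge a-(B_i-b).$$
Since $b\le B_i$, processor $i$ receives
$$\min(a,q)\ge a-B_i+b$$
units. Sum this inequality over all processors. The terms $a$ and the terms $B_i$ both sum to $M$, and the terms $b$ sum to the number of unfinished trees. □

Write $H_M=1+1/2+\dots+1/M$, so that $H_M\le1+\ln M$.

**LEMMA 5.3.** *Given a waiting forest of width at most $w$, where $w$ is a positive integer, Algorithm 5.1 finishes in at most $wH_M$ phases.*

PROOF. If $U>0$ units remain, at least $\lceil U/w\rceil$ trees are unfinished. By Lemma 5.2, at least that many units move. Consider
$$g(U)=\sum_{x=1}^{U}\frac1{\lceil x/w\rceil}.$$
Every term is at least $1/\lceil U/w\rceil$, and the phase removes at least $\lceil U/w\rceil$ terms. So $g$ decreases by at least one in each phase. Initially $U=T\le wM$, and $g(wM)=wH_M$. □

### 5.2 An Approximation Algorithm

**THEOREM 5.4.** *Every feasible request with a finite cut bound satisfies*
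$$\Phi\le\mathrm{OPT}\le(1+\ln M)^2\,\Phi .$$

PROOF. The lower bound is Lemma 3.1. For the upper bound, apply Lemma 5.3 to the forest of Theorem 3.4. □

For $M=1$ the two bounds coincide, and we recover Euler's theorem on directed trails. For large $M$, Lemma 4.4 lets us handle most tokens exactly and apply Theorem 5.4 only to the rest.

**THEOREM 5.5.** *A continuous schedule with $L$ phases can be converted in polynomial time into an integral schedule with at most*
$$\big(1+\ln\min(M,P^2)\big)^2L$$
*phases. Consequently, a schedule within a factor $O(\log^2P)$ of optimal can be found in time polynomial in the size of the input and the number of phases.*

PROOF. Divide the instance by Lemma 4.4. If the second instance has no transfers, we are done. Otherwise it has $M'\le\min(M,P^2)$ tokens and at most $LM'$ units of data, and its cut bound is at most $L$ by Lemma 3.1. Theorem 3.4 and Algorithm 5.1 therefore schedule it in polynomial time, using at most $(1+\ln M')^2L$ phases. The two instances use separate free memory, so their schedules can run simultaneously.

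For the last claim, the existence of a continuous schedule with $L$ phases is a linear program with $O(P^2L)$ variables and constraints. Solve it for $L=1,2,\ldots$ until it is feasible. This happens at $L=\mathrm{OPT}_c\le\mathrm{OPT}$. □

The algorithm also applies to the flow decomposition problem of [4].

**COROLLARY 5.6.** *Consider an integral source-to-sink flow of value $k\ge2$ in an acyclic network with $n$ vertices and nonnegative rational arc lengths. In polynomial time, it can be decomposed into paths with integer weights so that the longest path is within a factor $O(\log^2\min(k,n))$ of the least possible.*

PROOF. Discard arcs that carry no flow, and let $\ell_{\max}$ be the largest remaining length, which we may assume is positive. Replace an arc of length $\ell$ and flow $f$ by a chain of $\max(1,\lceil n\ell/\ell_{\max}\rceil)$ links, each with $f$ parallel arcs. Put $k$ tokens on the source. We may assume the network has no parallel arcs, or use new vertices to separate them, so the number of processors is polynomial in its size.

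A path of length $x$ now has between $nx/\ell_{\max}$ and $nx/\ell_{\max}+n$ links. The optimal longest path has length $x^*\ge\ell_{\max}$, so
$$\mathrm{OPT}\le2nx^*/\ell_{\max}\le2n^2 .$$
Apply Theorem 5.5, and decompose the resulting integral flow in the layered network of Lemma 4.4 into paths. A path with at most $\rho\cdot\mathrm{OPT}$ links has original length at most $2\rho x^*$. □

In the last proof, when parallel arcs are present, those whose chains have equally many links can instead be merged. At most $n$ chains then join any two vertices, so $P\le n^{O(1)}$ in all cases.

### 5.3 Spare Memory on Every Processor

One logarithm in Theorem 5.4 comes from choosing the forest and the other from executing it. The first disappears if each processor starts with a little free memory, because we can then use forests in which every unit is a child of a slot.

**THEOREM 5.7.** *If $A_i\ge2$ for every processor $i$, then $\mathrm{OPT}\le(4\Phi+1)H_M$.*

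PROOF. Let $a_i=\lceil R_i/(2\Phi)\rceil$. For every set $X$,
$$a(X)\le\frac{R(X)}{2\Phi}+|X|\le\frac{C(X)}2+\frac{A(X)}2\le C(X).$$
Let $F$ be the integral request given by Lemma 4.1, and let $A_i'\ge a_i$ be the free memory of processor $i$ after $F$. Then $R_i\le2\Phi A_i'$.

Regard $F$ as a request on its own, with $A_i'$ slots on processor $i$. In it, processor $i$ sends at most $A_i'+R_i\le(2\Phi+1)A_i'$ units. Making these units children of its slots, as evenly as possible, gives a waiting forest of width at most $2\Phi+1$. By Lemma 5.3, $F$ takes at most $(2\Phi+1)H_M$ phases.

Now reverse the rest of the request, as described after Lemma 2.1. In the reversed request, processor $i$ again has $A_i'$ slots, and it sends at most $R_i\le2\Phi A_i'$ units. The same construction completes it in at most $2\Phi H_M$ phases. Reversing that schedule and appending it to the schedule for $F$ proves the theorem. □

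The remaining logarithm cannot be removed. Let $h\ge9$ and $n=2h$, and take processors $0,1,\dots,n$. For $1\le i\le n$, processors $i-1$ and $i$ send each other $2^{n-i}$ units. Processor 0 has $2^n$ tokens, and every other processor has two.

Here $\Phi\le4$. Indeed, a set containing processor 0 has $V(X)\le T<2^{n+1}$ and $C(X)\ge2^n$. A set whose smallest member is $i\ge1$ has $V(X)<4\cdot2^{n-i}$ and $C(X)\ge2^{n-i}$.

However, the tokens from processor 0 cannot be used by processor $h$ during the first $h$ phases. There are only $2n$ other tokens, so in that time processor $h$ receives at most $2nh=4h^2$ units. It must receive at least $2^h>4h^2$. Since $M\le2^{n+1}$, we obtain
$$\mathrm{OPT}\ge h+1>\tfrac12\log_2M .$$
Thus Theorem 5.7 is tight up to a constant factor, and Theorem 5.4 up to one logarithm. With parking, the algorithm of [5] completes this request in at most four phases.

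## 6. CONCLUSION

We examined remapping under memory constraints when data may not be stored on intermediate processors. We showed that the number of phases is determined, within a factor $(1+\ln M)^2$, by the set of processors with the most traffic relative to the free memory it can obtain. The proof used a confluent flow to choose which transfers wait for which others. It led to a method for rounding continuous schedules and to an $O(\log^2P)$ approximation algorithm, while ratios below 3/2 are NP-hard. With two free units on every processor, the worst-case gap between the cut bound and the optimum is $\Theta(\log M)$.

Two questions remain open. For general requests, we have placed the worst-case gap only between $\Omega(\log M)$ and $O(\log^2M)$. We also do not know whether continuous schedules can always be rounded with a constant loss, which, if done efficiently, would give a constant-factor approximation.

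## 7. REFERENCES

[1] CHEN, J., KLEINBERG, R. D., LOVÁSZ, L., RAJARAMAN, R., SUNDARAM, R., AND VETTA, A. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *J. ACM 54*, 4 (2007), Article 16.

[2] HALL, J., HARTLINE, J., KARLIN, A. R., SAIA, J., AND WILKES, J. On algorithms for efficient data migration. In *Proc. 12th ACM–SIAM Symp. Discrete Algorithms* (2001), pp. 620–629.

[3] LI, C.-L., MCCORMICK, S. T., AND SIMCHI-LEVI, D. The complexity of finding two disjoint paths with min-max objective function. *Discrete Appl. Math. 26* (1990), 105–115.

[4] PIEŃKOSZ, K., AND KOŁTYŚ, K. Integral flow decomposition with minimum longest path length. *European J. Oper. Res. 247*, 2 (2015), 414–420.

[5] PINAR, A., AND HENDRICKSON, B. Interprocessor communication with memory constraints. In *Proc. 12th ACM Symp. Parallel Algorithms and Architectures* (2000). Also Sandia report SAND2000-1361C.

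[6] PINAR, A., AND HENDRICKSON, B. Interprocessor communication with limited memory. *IEEE Trans. Parallel Distrib. Syst. 15*, 7 (2004), 606–616.

[7] SCHRIJVER, A. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, Berlin, 2003.

[8] VAN AARDENNE-EHRENFEST, T., AND DE BRUIJN, N. G. Circuits and trees in oriented linear graphs. *Simon Stevin 28* (1951), 203–217.

[9] VYGEN, J. NP-completeness of some edge-disjoint paths problems. *Discrete Appl. Math. 61* (1995), 83–90.
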